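\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\title{\sffamily\bfseries On Local Weak Observability of Tightly-coupled Ultrawideband-aided Inertial Localization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that fuses ultrawideband (UWB) ranges with an inertial measurement unit (IMU) has to estimate its pose and velocity together with the IMU biases and the offset between the two sensors. Goudar showed that the observability matrix of this system has full column rank if there are three non-collinear anchors, the radio lies off their plane, and all six IMU axes are excited. The proof uses block elimination and computer algebra.

This report proves the theorem by hand, for the same matrix and at every state covered by the original hypotheses. The argument needs only two accelerometer axes and two gyroscope axes. We also show directly that the temporal offset between the sensors is identifiable from one anchor under a suitable step input, provided that one accelerometer axis is excited, or that all gyroscope axes are excited and the spatial offset is nonzero. All results concern the noise-free model.
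\end{abstract}

\tableofcontents

\section{Introduction}

In UWB-aided inertial localization, a radio on the vehicle measures its distance to fixed radios at known positions, called \emph{anchors}, while an IMU measures the motion of the vehicle. The radio is displaced from the IMU by a \emph{spatial offset}, and their clocks differ by a \emph{temporal offset}. Online calibration is possible only if the measurements determine these offsets along with the navigation state.

Sufficient conditions are given by Goudar \cite{G} and by Goudar and Schoellig \cite{GS}. The main result, Theorem~2 of \cite{G}, states that a certain $36\times19$ observability matrix has rank $19$. Its proof introduces twenty auxiliary matrices and performs seven steps of block elimination. These steps rest on four lemmas, three of which use Mathematica scripts to evaluate twenty-one minors. The paper \cite{GS} sketches the same argument, and we know of no other proof.

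In this report we keep that matrix but never compute its entries. We write the Lie derivatives in terms of the motion of the \emph{radio}, instead of that of the IMU. They then form a triangular list, in which each line contains one new unknown. Orientation, spatial offset and gyroscope bias are all settled by one fact: a vector parallel to two different coordinate axes is zero. This also lowers the excitation required from three axes per sensor to two. The proof is in Section~\ref{sec:obs}. The temporal offset is treated separately in Section~\ref{sec:id}, which the main proof does not use.

\section{System Modelling}

We use the noise-free model of \cite{G}, with shorter notation. There is a world frame, in which gravity $g\neq0$ and the anchor positions $c_i$ are known, and an IMU frame, with coordinate axes $e_1,e_2,e_3$.

\subsection{System parameterization}

Apart from the temporal offset $t_d$, the state is
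\[
x=(p,\,v,\,q,\,b_a,\,b_\omega,\,\ell)\in\mathbb R^{19}.
\]
Here $p$, $v$ and the unit quaternion $q$ are the position, velocity and orientation of the IMU. The vectors $b_a$ and $b_\omega$ are the accelerometer and gyroscope biases. The spatial offset $\ell$, written $\mathbf p^I_U$ in \cite{G}, is the position of the radio in the IMU frame.

We identify vectors with purely imaginary quaternions and define the rotation matrix $R$ by $Rz=qz\bar q$. Gradients are taken in all four components of $q$ using this formula, exactly as in the scripts of \cite{G}. Every variation of $q$ in $\mathbb R^4$ can be written as $\delta q=\frac12q(\lambda+\theta)$, with $\lambda\in\mathbb R$ and $\theta\in\mathbb R^3$. By the product rule,
\begin{equation}\label{eq:dR}
(\delta R)z=\tfrac12\,q\big[(\lambda+\theta)z+z(\lambda-\theta)\big]\bar q=R(\lambda z+\theta\times z).
\end{equation}

\subsection{Motion model}

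The input $u=(a_m,\omega_m)$ consists of the accelerometer and gyroscope readings. The vectors $b_a$, $b_\omega$ and $\ell$ are constant, and
\begin{equation}\label{eq:motion}
\dot p=v,\qquad \dot v=R(a_m-b_a)-g,\qquad \dot q=\tfrac12\,q(\omega_m-b_\omega).
\end{equation}
An axis of a sensor is \emph{excited} if the corresponding component of $u$ is a free input. This is how the term is used in the rank computations of \cite{G}, where exciting an axis makes the Lie derivatives along it available. The other components are held constant. We absorb their values into the biases and so take them to be zero.

\subsection{Observation model}

The position of the radio in the world frame is $s=p+R\ell$. As in \cite{G}, the range to anchor $i$ is represented by
\begin{equation}\label{eq:h}
h_i(x)=\tfrac12\|s-c_i\|^2 .
\end{equation}
An IMU reading stamped $t$ was generated at UWB time $t-t_d$. On the UWB clock, the input to \eqref{eq:motion} at time $t$ is therefore $u(t+t_d)$.

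\section{Observability and Identifiability analysis}

Following \cite{G}, we consider first the identifiability of $t_d$, and then the observability of $x$ in the model without temporal offset.

For the first question, \cite{G} applies a criterion of Anguelova and Wennberg \cite{AW} to an Euler approximation of the output. We instead compare exact outputs. The idea that a nonsmooth input exposes a delay is familiar from linear systems \cite{OBRD}. The choice of input matters: Kelly, Kyaw and Giamou \cite{KKG} show that constant IMU readings leave the delay unidentifiable.

For the second question, the tool is the rank condition of Hermann and Krener \cite{HK}. It has been applied to camera--IMU calibration, where two-axis excitation conditions already appear \cite{MR,KS}, and to an IMU aided by a position sensor \cite{W}. GPS-aided navigation with an unknown antenna offset is analyzed in \cite{Hong,Tang}. Studying null vectors of the observability matrix \cite{M} and expressing Lie derivatives through well-chosen intermediate functions \cite{Hesch} are both established techniques. Our choice of Lie derivatives is that of \cite{G}, and the first column operations there are a partial matrix counterpart of our change of variables. That the matrix $D$ below is a factor of many blocks is noted in \cite{GS}. What this report adds is the triangular list \eqref{eq:1}--\eqref{eq:5} and the proof it yields.

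\subsection{Identifiability of the temporal offset}\label{sec:id}

Fix one anchor $c$, and let $y(t)=\frac12\|s(t)-c\|^2$ for $t\ge0$. Given the true initial state, we call $t_d\in(0,T)$ \emph{identifiable} if there is a piecewise constant input for which no other offset in $(0,T)$, combined with any initial state, reproduces $y$. In particular, no nearby offset does. The following is Theorem~1 of \cite{G} with identifiability understood in this sense. Its further hypothesis (T1), that the radio is not at the anchor, is not needed.

\begin{theorem}\label{thm:id}
For every initial state, the offset $t_d\in(0,T)$ is identifiable if either
\begin{description}
\item[(T2)] at least one accelerometer axis is excited; or
\item[(T3)] $\ell\ne0$ and all three gyroscope axes are excited.
\end{description}
\end{theorem}

\begin{proof}
Let the input step from a constant $u^-$ to a constant $u^+$ at a timestamp $\tau>T$. Solutions of \eqref{eq:motion} with constant input exist for all time and are real analytic. Hence a candidate offset $t_d'$, with any initial state, gives an output that is analytic except possibly at $\tau-t_d'$. It is thus enough to make $y$ non-analytic at $t_*=\tau-t_d$. The output before $t_*$ does not depend on $u^+$ and has only one analytic continuation. So it suffices to show that the output after $t_*$ does depend on $u^+$.

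Under (T2), take a step of size $\mu$ along an excited accelerometer axis $e$. This leaves $R(t)$ unchanged and adds $\mu\rho(t)$ to $s(t)$, where $\ddot\rho=Re\ne0$ and $\rho(t_*)=\dot\rho(t_*)=0$. At any $t>t_*$ with $\rho(t)\neq0$, the value $y(t)$ is a polynomial of degree two in $\mu$, so it depends on $u^+$.

Under (T3), keep $a_m$ fixed. If $a_m=b_a$, then $\ddot p=-g\ne0$. Otherwise choose $\omega_m^-$ so that $\dddot p=R\big((\omega_m^--b_\omega)\times(a_m-b_a)\big)\neq0$. In both cases $p$ is constant on no interval under $u^-$, so we can choose $\tau$ such that $r=R^T(p-c)$ is nonzero at $t_*$. Put $\Omega=\omega_m^+-b_\omega$. Differentiating $y=\frac12\|p-c\|^2+(p-c)\cdot R\ell+\frac12\|\ell\|^2$ twice gives
\[
\ddot y(t_*^+)=r\cdot\big(\Omega\times(\Omega\times\ell)\big)+(\text{terms of degree at most one in }\Omega).
\]
The quadratic part equals $(r\cdot\Omega)(\ell\cdot\Omega)-(r\cdot\ell)\|\Omega\|^2$. If $r\cdot\ell\neq0$, it is nonzero at any nonzero $\Omega\perp\ell$. If $r\cdot\ell=0$, it is nonzero at $\Omega=r+\ell$. Hence $\ddot y(t_*^+)$ depends on $u^+$.
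\end{proof}

\subsection{Observability of the UWB-IMU system}\label{sec:obs}

\subsubsection{Lie derivatives and the rank condition}

The model \eqref{eq:motion} is affine in its input. It has a drift $f_0$, a vector field $f_1^e$ for each excited accelerometer axis $e$, and a vector field $f_2^e$ for each excited gyroscope axis $e$. Their nonzero components are
\begin{align*}
f_0&:\quad \dot p=v,\quad \dot v=-Rb_a-g,\quad \dot q=-\tfrac12\,qb_\omega,\\
f_1^e&:\quad \dot v=Re,\\
f_2^e&:\quad \dot q=\tfrac12\,qe.
\end{align*}
We write $L_0$, $L_1^e$, $L_2^e$ for the Lie derivatives along these fields, so that, for example, $L_0\phi=(\nabla\phi)f_0$.

A system is \emph{locally weakly observable} at $x$ if, for every sufficiently small open neighbourhood $V$ of $x$, the outputs along trajectories staying in $V$ distinguish $x$ from each other point of $V$. By \cite{HK}, this holds if the gradients of the outputs and of their iterated Lie derivatives span the cotangent space at $x$. We use this result only to pass from full rank to observability.

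\subsubsection{Observability matrix construction}

Take three anchors and put $h=(h_1,h_2,h_3)^T$. The observability matrix $\mathcal O$ is the stack of the gradients, with respect to $x$, of
\[
h,\qquad L_0h,\qquad L_1^eL_0h,\qquad L_2^eh,\qquad L_0L_1^eL_0h,\qquad L_0L_0h,
\]
where $e$ runs over the excited axes of the relevant sensor. When all six axes are excited, this is the $36\times19$ matrix of \cite[Section~3.2.3]{G}, up to the order of its rows.

Let $D$ be the $3\times3$ matrix with rows $(s-c_i)^T$, and let $\mathbf 1=(1,1,1)^T$. For the derivative $\delta$ in any direction, \eqref{eq:h} and the definition of $D$ give
\begin{equation}\label{eq:0}
\delta h=D\,\delta s,\qquad \delta D=\mathbf 1\,\delta s^T .
\end{equation}
If $z$ does not depend on $p$, $v$ or $q$, then \eqref{eq:dR} gives $L_0(Rz)=R(z\times b_\omega)$ and $L_2^e(Rz)=R(e\times z)$. The position of the radio, and its velocity and acceleration along the drift, are therefore
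\begin{equation}\label{eq:radio}
\begin{aligned}
s&=p+R\ell,\\
w:=L_0s&=v+R(\ell\times b_\omega),\\
\alpha:=L_0w&=-Rb_a-g+R\big((\ell\times b_\omega)\times b_\omega\big).
\end{aligned}
\end{equation}
We also have $L_1^es=0$, $L_1^ew=Re$ and $L_2^es=R(e\times\ell)$. Now \eqref{eq:0} and the product rule give
\begin{align}
L_0h&=Dw,\label{eq:1}\\
L_1^eL_0h&=DRe,\label{eq:2}\\
L_2^eh&=DR(e\times\ell),\label{eq:3}\\
L_0L_1^eL_0h&=DR(e\times b_\omega)+(w\cdot Re)\mathbf 1,\label{eq:4}\\
L_0L_0h&=D\alpha+\|w\|^2\mathbf 1.\label{eq:5}
\end{align}

\subsubsection{Proof of local weak observability}

\begin{theorem}\label{thm:obs}
The matrix $\mathcal O$ has full column rank $19$ at $x$, and the system \eqref{eq:motion}--\eqref{eq:h} is locally weakly observable at $x$, if:
\begin{description}
\item[(C1)] the three anchors are not collinear;
\item[(C2)] the radio does not lie in their plane;
\item[(C3)] at least two accelerometer axes are excited; and
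\item[(C4)] at least two gyroscope axes are excited.
\end{description}
\end{theorem}

Theorem~2 of \cite{G} is the case in which all six axes are excited. Further anchors only add rows to $\mathcal O$.

\begin{proof}
By (C1) and (C2), the rows of $D$ are the three edges at $s$ of a nondegenerate tetrahedron, so $D$ is invertible. So is $DR$.

Suppose that $\mathcal O\,\delta x=0$, and let $\delta$ denote the derivative at $x$ in the direction $\delta x$. This means that $\delta$ annihilates $h$ and each of the functions \eqref{eq:1}--\eqref{eq:5}. We read these conditions in order, dropping at each step the variations already shown to vanish.

\begin{description}
\item[Step I.] By \eqref{eq:0}, $D\,\delta s=0$. Hence $\delta s=0$ and $\delta D=0$.

\item[Step II.] By \eqref{eq:1}, $D\,\delta w=0$. Hence $\delta w=0$.

\item[Step III.] Write $\delta q=\frac12q(\lambda+\theta)$. By \eqref{eq:2} and \eqref{eq:dR}, $\lambda e+\theta\times e=0$ for two accelerometer axes $e$. The inner product with $e$ gives $\lambda=0$. Then $\theta$ is parallel to both axes, so $\theta=0$. Hence $\delta q=0$ and $\delta R=0$.

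\item[Step IV.] By \eqref{eq:3}, $e\times\delta\ell=0$ for two gyroscope axes $e$. Hence $\delta\ell=0$.

\item[Step V.] By \eqref{eq:4}, $e\times\delta b_\omega=0$ for two accelerometer axes $e$. Hence $\delta b_\omega=0$.

\item[Step VI.] By \eqref{eq:5}, $D\,\delta\alpha=0$. Hence $\delta\alpha=0$.
\end{description}

The three lines of \eqref{eq:radio} now give $\delta p=0$, $\delta v=0$ and $\delta b_a=0$. Thus $\delta x=0$, and $\mathcal O$ has rank $19$.

In particular, $\mathcal O$ is injective on the tangent space of the manifold $\|q\|=1$, which the vector fields preserve. The rank condition, and with it local weak observability, therefore holds both in $\mathbb R^{19}$ and on that manifold.
\end{proof}

The same formulas show that (C1)--(C4) are necessary for $\mathcal O$ to have full rank. By \eqref{eq:radio}, we may use $(s,w,\alpha,q,\ell,b_\omega)$ as coordinates and vary one of them with the others fixed. If (C1) or (C2) fails, vary $\alpha$ along the kernel of $D$. If (C3) fails, vary $b_\omega$ along the only excited accelerometer axis, or in any direction if there is none. If (C4) fails, do the same with $\ell$ and the gyroscope. In each case $h$ and \eqref{eq:1}--\eqref{eq:5} are unchanged, so $\mathcal O$ has a nonzero null vector. This converse concerns only the matrix $\mathcal O$, since further Lie derivatives may carry more information.

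\begin{thebibliography}{99}

\bibitem{G} A.~Goudar, ``On observability and identifiability of tightly-coupled ultrawideband-aided inertial localization,'' technical report (supervised by A.~P.~Schoellig), University of Toronto, arXiv:2107.14326, 2021.

\bibitem{GS} A.~Goudar and A.~P.~Schoellig, ``Online spatio-temporal calibration of tightly-coupled ultrawideband-aided inertial localization,'' arXiv:2108.00133, 2021.

\bibitem{AW} M.~Anguelova and B.~Wennberg, ``State elimination and identifiability of the delay parameter for nonlinear time-delay systems,'' \emph{Automatica}, 44(5), 2008.

\bibitem{OBRD} Y.~Orlov, L.~Belkoura, J.-P.~Richard and M.~Dambrine, ``On identifiability of linear time-delay systems,'' \emph{IEEE Trans. Automatic Control}, 47(8), 2002.

\bibitem{KKG} J.~Kelly, P.~T.~Kyaw and M.~Giamou, ``Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays,'' arXiv:2607.03699, 2026.

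\bibitem{HK} R.~Hermann and A.~J.~Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Automatic Control}, 22(5), 1977.

\bibitem{MR} F.~M.~Mirzaei and S.~I.~Roumeliotis, ``A Kalman filter-based algorithm for IMU-camera calibration: Observability analysis and performance evaluation,'' \emph{IEEE Trans. Robotics}, 24(5), 2008.

\bibitem{KS} J.~Kelly and G.~S.~Sukhatme, ``Visual-inertial sensor fusion: Localization, mapping and sensor-to-sensor self-calibration,'' \emph{Int. J. Robotics Research}, 30(1), 2011.

\bibitem{W} S.~Weiss, \emph{Vision Based Navigation for Micro Helicopters}, PhD thesis, ETH Zurich, 2012.

\bibitem{Hong} S.~Hong, M.~H.~Lee, H.-H.~Chun, S.-H.~Kwon and J.~L.~Speyer, ``Observability of error states in GPS/INS integration,'' \emph{IEEE Trans. Vehicular Technology}, 54(2), 2005.

\bibitem{Tang} Y.~Tang, Y.~Wu, M.~Wu, W.~Wu, X.~Hu and L.~Shen, ``INS/GPS integration: Global observability analysis,'' \emph{IEEE Trans. Vehicular Technology}, 58(3), 2009.

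\bibitem{M} A.~Martinelli, ``State estimation based on the concept of continuous symmetry and observability analysis: The case of calibration,'' \emph{IEEE Trans. Robotics}, 27(2), 2011.

\bibitem{Hesch} J.~A.~Hesch, D.~G.~Kottas, S.~L.~Bowman and S.~I.~Roumeliotis, ``Camera-IMU-based localization: Observability analysis and consistency improvement,'' \emph{Int. J. Robotics Research}, 33(1), 2014.

\end{thebibliography}

\end{document}
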